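# Worst-Case Temporal-Difference Learning and Online Regression: An Equivalence for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation requires predicting the discounted sum of future rewards. This paper studies the task when the trajectory is arbitrary and the benchmark is the best member, in hindsight, of an arbitrary function class. Let $H=1/(1-\gamma)$, let the rewards be bounded by $R$, and let the class be bounded by $U$, where $R\le U\le HR$. The minimax regret over $T$ slots is shown to be governed by $H$ times the minimax regret of ordinary online regression over $T/H$ rounds with labels of size $\sqrt{HRU}$, although returns can be as large as $HR$. The upper bound holds for every class that is learnable at this sample size. A matching lower bound holds for every class bounded by $R/3$, and for every class with states of known value when $U\le HR/2$. No logarithmic factor is lost in either direction. For a Gaussian process (GP) and for an ensemble of GPs, explicit algorithms attain the resulting dependence $H^2RU$ through a scalar correction to the prediction. Methods that predict linearly in the current features, or that wait for the returns, can be forced to pay order $H^3R^2$.

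## 1 Introduction

An agent in reinforcement learning must judge a state by rewards that it has not yet received. Temporal-difference (TD) methods revise this judgment after every transition, and use function approximation when the state space is large [2]. GP approximants [3, 4] are convenient because they describe rich function spaces with recursive updates. The usual analyses assume a Markov environment, together with mixing or a well-specified model. An agent can seldom check these assumptions, which motivates guarantees that hold on every trajectory.

*Worst-case analysis* of TD learning began with Schapire and Warmuth [5], who competed with the best linear predictor of the returns. Forster and Warmuth [6] obtained logarithmic regret for linear predictors, and Li [7] compared TD and residual-gradient updates. Sun and Bagnell [8] reached general classes by converting Bellman-error regret into a prediction guarantee. Lu and Giannakis [1] applied this conversion to a random-feature GPTD algorithm. Their bound is $2(1+\gamma)^2/(1-\gamma)^2$ *times* the loss of the best function, and their GP ensemble is not analyzed. These works leave open how small the additive regret can be for a given class and horizon.

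A natural first answer treats the return as a label of size $HR$ that arrives about $H$ slots late. Reductions for delayed feedback [9, 10] then give regret of roughly $H^3R^2$ per degree of freedom. Better rates are known in *stochastic* models, where the Bellman equation limits the variance of the return [11, 12]. In tabular problems, one factor $HR$ can be replaced by the span of the values [13]. Kernel TD methods have variance-dependent rates under independent transitions [14] or mixing [15]. An adversarial trajectory has no value function satisfying a Bellman equation, so it is not evident that any of this saving survives. The present paper shows that the span-based saving does.

**Contributions.**

- **c1)** For an arbitrary class, return prediction is bounded above and below by $H$ copies of online regression with $T/H$ rounds and labels of order $\sqrt{HRU}$ (Theorems 1 and 2, and Corollary 1). The main tool turns a regression regret bound into a variance-sensitive martingale inequality, uniformly over the class and without covering numbers (Lemma 1).
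- **c2)** A trace-corrected (TC) GPTD algorithm and its ensemble version have competitive ratio one, with regret of order $H^2RU$ per degree of freedom (Theorems 3 and 4).
- **c3)** On a two-state problem, every method of the customary form has regret $\Omega(H^3R^2)$ (Proposition 1). When $U=R$, this exceeds the optimum by a factor of order $H$.

The proofs use minimax duality [16], offset complexities [17], and the passage from regret bounds to martingale inequalities of Rakhlin and Sridharan [18]. The splitting of time into residue classes comes from [9], and the variance identity is of the kind used in [11, 12].

## 2 Preliminaries

At slot $t$, a forecaster observes a state $s_t\in\mathcal S$, predicts $\hat v_t\in\mathbb R$, and receives the reward $r_t$. The target is the return
$$y_t:=\sum_{k\ge0}\gamma^kr_{t+k}.$$
The benchmark is a nonempty class $\mathcal F$ of real functions on $\mathcal S$. The following is assumed throughout.

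**as1)** $\gamma\in[1/2,1)$, $|r_t|\le R$, and $|f|\le U$ for all $f\in\mathcal F$, where $0<R\le U\le HR$.

Define
$$h:=\lceil H\rceil\le 3H/2,\qquad \sigma:=\sqrt{HRU}\ \ge U .$$
The regret against $f$ and the minimax regret are
$$\mathrm{Reg}_T(f):=\sum_{t=1}^T\big[(\hat v_t-y_t)^2-(f(s_t)-y_t)^2\big],\qquad \mathcal R(T):=\inf\ \sup\ \mathrm{Reg}_T(f).$$
The infimum is over deterministic forecasters. The supremum is over all trajectories and all $f\in\mathcal F$.

In *online regression*, the forecaster sees a state, predicts, and immediately observes a label in $[-Y,Y]$. Let $V_n(Y)$ be the minimax square-loss regret of this game against $\mathcal F$ over $n$ rounds. Its dependence on the class is studied in [17, 19]. It is nondecreasing in $Y$. For $Y\ge U$, an $n$-round guarantee also holds after fewer rounds, because the sequence can be padded with rounds labeled by the comparator.

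A *test process* of length $n$ consists of:

- a finite probability space with a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{n+1}$;
- $\mathcal G_j$-measurable states $x_j$ and real centers $\mu_j$;
- $\mathcal G_{j+1}$-measurable variables $\xi_j$ with $\mathbb E[\xi_j|\mathcal G_j]=0$.

For such a process, write $g_j=g_j(f):=f(x_j)-\mu_j$, and let $\omega$ denote the realized atom of $\mathcal G_{n+1}$.

Four standard facts will be used.

**(F1)** For independent fair signs, $\mathbb E|\sum_ic_i\epsilon_i|\ge\|c\|_2/\sqrt3$. This follows from Hölder's inequality and the fourth-moment bound $3\|c\|_2^4$.

**(F2)** If a payoff is convex and continuous in one argument on a compact convex set, and affine in the other on a convex set, then $\min\sup=\sup\min$ [20]. Forecasters with values in a compact interval form a compact convex set in the product topology. Hence a regret bound is achievable if it is achievable in expectation against every known, finitely supported law of data and comparator. The same compactness shows that $V_n(Y)$ is attained.

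**(F3)** If $w_t$ minimizes $\sum_{\tau=0}^t\ell_\tau$ over a set, then $\sum_{t=0}^T\ell_t(w_t)\le\sum_{t=0}^T\ell_t(w)$ for every $w$ in that set [21].

**(F4)** If $J_t=\lambda I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$ and $\mathbf K_T$ is the Gram matrix of $\phi_1,\dots,\phi_T$, then [21]
$$\sum_{t=1}^T\phi_t^\top J_t^{-1}\phi_t\le\Gamma_T(\lambda):=\log\det(I+\mathbf K_T/\lambda).$$

## 3 Trace-corrected TD learning with a single GP

For any real sequence $a_t$, define its trace by $Z_t=\gamma Z_{t-1}+a_t$, with $Z_0=0$ and $r_0=0$. Since $y_{t-1}=r_{t-1}+\gamma y_t$, we have $a_ty_t=r_{t-1}Z_{t-1}+y_tZ_t-y_{t-1}Z_{t-1}$. Summing gives
$$\sum_{t=1}^T(a_t-y_t)^2=\sum_{t=1}^Ty_t^2+\sum_{t=1}^T\big(a_t^2-2r_{t-1}Z_{t-1}\big)-2y_TZ_T. \tag{1}$$
The first sum on the right is the same for all predictors, and the second is observable online.

Let $\phi_t=\phi(s_t)$ be Hilbert-space features with $\|\phi_t\|\le1$. They may be the exact features of a standardized kernel, or the random features used in [1]. Put $z_t=\gamma z_{t-1}+\phi_t$ with $z_0=0$. By (1), the loss attached to a parameter $\theta$ is
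$$\ell_t(\theta):=(\phi_t^\top\theta)^2-2r_{t-1}z_{t-1}^\top\theta .$$
Starting from $\theta_0=0$, **TC-GPTD** computes
$$\theta_t=\arg\min_{\|\theta\|\le U}\Big\{\lambda\|\theta\|^2+\sum_{\tau=1}^t\ell_\tau(\theta)\Big\}, \tag{2}$$
$$\hat v_t=\phi_t^\top\theta_t+\gamma d_t,\qquad d_t:=z_{t-1}^\top(\theta_t-\theta_{t-1}). \tag{3}$$

Step (2) is a norm-constrained GP regression on the returns observed so far, closely related to the estimators in [4, 6]. The added ingredient is $d_t$. It makes the trace of the forecaster's own predictions equal to $z_t^\top\theta_t$, as though $\theta_t$ had been used from the start. A similar term appears in the augmented error of adaptive control [22].

For intuition, note that $d_t$ contains a nonnegative multiple of the latest reward when the constraint is inactive. Unusually large returns require positively correlated rewards, and the correction profits from that correlation.

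With $2D$ features, the algorithm stores $\mathcal O(D^2)$ numbers and solves one ball-constrained quadratic problem per slot. The size of this problem depends on neither $t$ nor $H$.

## 4 Worst-case performance analysis

The minimax regret of a general class is treated first, followed by the regret of TC-GPTD. All proofs are in the appendices.

### 4.1 Minimax regret for an arbitrary class

The next lemma shows that a regression guarantee for labels of size $\rho$ also controls noise of the much larger size $\rho^2/U$, at a price set by the conditional variance.

**Lemma 1.** *Let $\rho\ge125U$ and $A,\beta\ge0$. Suppose that a regression forecaster for $\mathcal F$ with labels in $[-2\rho,2\rho]$ has regret at most $A+\beta N$ after every number $N$ of rounds. Then every test process with $|\mu_j|\le2U$ and $|\xi_j|\le\rho^2/(600U)$ satisfies*
$$\mathbb E\sup_{f\in\mathcal F}\sum_j\big(2\xi_jg_j-k_jg_j^2\big)\le2A+2\beta\,\mathbb E\sum_jk_j,\qquad k_j:=2+\frac{100\,\mathbb E[\xi_j^2|\mathcal G_j]}{\rho^2}.$$

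This yields the upper bound.

**Theorem 1.** *Under as1), suppose that a regression forecaster for $\mathcal F$ with labels in $[-250\sigma,250\sigma]$ has regret at most $A+\beta N$ after every $N\ge0$ rounds, where $0\le\beta\le U^2$. Then, for every $T$, some forecaster with values in $[-2U,2U]$ satisfies*
$$\mathrm{Reg}_T(f)\le HA+2\beta T+6H\sigma^2$$
*on every trajectory and for every $f\in\mathcal F$. In particular, if $n=\lceil T/H\rceil$ and $V_n(250\sigma)\le nU^2$, then*
$$\mathcal R(T)\le3H\,V_n(250\sigma)+6H\sigma^2. \tag{4}$$

A converse needs some assurance that $U$ is not a loose bound on the class. Either of two conditions suffices.

**as2)** One of the following holds:

- (i) $U=R$, and $|f|\le R/3$ for all $f\in\mathcal F$;
- (ii) $U\le HR/2$, and for every $u\in[-U,U]$ there is a state at which all $f\in\mathcal F$ equal $u$.

Condition (i) places no structural restriction on the class. The states in (ii) can be adjoined to any class without changing $V_n(Y)$ for $Y\ge U$, since a regression forecaster simply predicts the common value there.

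**Theorem 2.** *There is a universal $c>0$ such that, under as1)–as2), for $T\ge8H$ and $n=\lceil T/H\rceil$,*
$$\mathcal R(T)\ge\tfrac13H\,V_n(c\sigma).$$

When $HR/U$ is large, the constants can be moved outside $V_n$.

**Corollary 1.** *There are universal $c_1,C_1,C_0>0$ with the following property. Assume as1)–as2) and $HR\ge C_0U$, and let $n=\lceil T/H\rceil$. If $\sigma^2\le V_n(250\sigma)\le nU^2$, then*
$$c_1\,H\,V_n\big(\sqrt{HRU}\big)\ \le\ \mathcal R(T)\ \le\ C_1\,H\,V_n\big(\sqrt{HRU}\big). \tag{5}$$
*The condition on $V_n$ holds for all large $T$ whenever $\mathcal F$ has at least two elements and $V_n(250\sigma)=o(n)$.*

Regression rates therefore transfer directly. A parametric rate $V_n(Y)\asymp Y^2d\log n$ gives $\mathcal R(T)\asymp H^2RU\,d\log T$ for large $T$. A nonparametric rate $V_n(Y)\asymp nU^2\big(Y^2/(nU^2)\big)^q$ gives
$$\frac{\mathcal R(T)}T\asymp U^2\Big(\frac{H^2R}{UT}\Big)^{q}.$$
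Take $R=1$ and $q=2\alpha/(2\alpha+1)$. The horizon factor is then $H^{4\alpha/(2\alpha+1)}$ for $U\asymp1$ and $H^{(6\alpha+2)/(2\alpha+1)}$ for $U\asymp H$. These are the exponents found in [14] for their easy and hard families under independent sampling.

**Remark 1.** For a random trajectory, let $v_t$ be the conditional mean of $y_t$ given the observations. In a Markov reward process, this is the value of $s_t$. Any uniform bound $\mathrm{Reg}_T(f)\le B$ gives
$$\mathbb E\sum_{t\le T}(\hat v_t-v_t)^2\le\inf_{f\in\mathcal F}\mathbb E\sum_{t\le T}(f(s_t)-v_t)^2+B,$$
because the conditional variances cancel. No mixing, stationarity, realizability or Bellman completeness is needed.

**Remark 2.** Suppose that the class lies within $U$ of a known constant $v_0$, with $|v_0|\le HR$. Subtracting $(1-\gamma)v_0$ from the rewards and $v_0$ from the class reduces to as1), with $R$ and $U$ at most doubled. Thus $U$ plays the role of a span.

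### 4.2 Regret of TC-GPTD

The forecaster in Theorem 1 comes from a minimax argument. For a GP, the same horizon dependence is attained explicitly.

**Theorem 3.** *Under as1), run (2)–(3) with $\lambda\ge2H^2R/U$. Then $|\hat v_t|\le2U$. Moreover, for every trajectory, every $T$, and every $f=\phi^\top\theta$ with $\|\theta\|\le U$,*
$$\mathrm{Reg}_T(f)\le\lambda\|\theta\|^2+H^2RU\big(10\,\Gamma_T(\lambda)+4\big).$$

For $2D$ features, $\Gamma_T(\lambda)\le2D\log(1+T/\lambda)$, so the regret against the feature class is logarithmic in $T$. With exact kernel features, the benchmark is a ball of the reproducing kernel Hilbert space. Since $\Gamma_T(\lambda)\le T/\lambda$, taking $\lambda$ proportional to $\sqrt T$ gives vanishing average regret for every standardized kernel.

### 4.3 The cost of uncorrected predictions

**Proposition 1.** *Let $\mathcal S=\{0,1\}$, $\mathcal F=\{s\mapsto\pm Us\}$, $R\le U\le HR/16$, and $T\ge H^3R^2/U^2$. Consider a forecaster that either*

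- *(a) always predicts $0$ at state $0$, or*
- *(b) makes each prediction without using the latest $h$ rewards.*

*Its worst-case regret is at least $H^3R^2/250$. In contrast, $\mathcal R(T)\le78H^2RU$.*

With the scalar feature $\phi(s)=s$, case (a) covers every prediction that is linear in the current feature, including clipped and averaged ones. It thus covers linear TD, residual-gradient, least-squares TD and GPTD predictions, however they are tuned. Case (b) covers Monte Carlo methods that wait one horizon before using a reward.

## 5 Trace-corrected TD learning with ensemble GPs

The same correction allows the kernel to be selected online. Suppose that expert $m\in\{1,\dots,M\}$ announces $f_t^m\in[-2U,2U]$ at slot $t$, and let $Z_t^m$ be the trace of its predictions. Start from uniform weights and set $\eta=1/(100H^2RU)$. **TC-EGPTD** updates
$$\ell_t^m=(f_t^m)^2-2r_{t-1}Z_{t-1}^m,\qquad w_t^m\propto w_{t-1}^m\,e^{-\eta\ell_t^m},$$
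and predicts
$$\hat v_t=\sum_mw_t^mf_t^m+\gamma d_t,\qquad d_t:=\sum_m(w_t^m-w_{t-1}^m)Z_{t-1}^m. \tag{6}$$
This adds $\mathcal O(M)$ operations per slot.

**Theorem 4.** *Under as1), the regret of (6) against each expert is at most $H^2RU(100\log M+8)$, for every trajectory and every $T$. In particular, let expert $m$ run TC-GPTD with features $\phi^m$ and $\lambda_m\ge2H^2R/U$. Then, simultaneously for all $m$ and all $\|\theta\|\le U$,*
$$\mathrm{Reg}_T(\phi^{m\top}\theta)\le\lambda_m\|\theta\|^2+H^2RU\big(10\,\Gamma_T^m(\lambda_m)+100\log M+12\big).$$

## 6 Conclusions

Predicting returns on arbitrary trajectories has the complexity of online regression with $T/H$ rounds and noise variance $HRU$, multiplied by $H$. For GPs and their ensembles, a scalar correction attains this dependence on the horizon, which customary predictions cannot.

The general forecaster is nonconstructive, and the constants have not been optimized. The two-sided statement (5) requires as2), a large ratio $HR/U$, and a sample size at which the class is learnable. An efficient reduction for general classes remains open.

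## Appendix A. Proof of Lemma 1

The noise will be generated from fair signs by rejection sampling, in the spirit of a Bernoulli factory [23]. The signs are then passed to the regression forecaster.

**Step 1: an inequality for fair signs.** Present $N$ rounds with labels of the form $\mu+\rho\epsilon$, where $|\mu|\le\rho$ and $\epsilon=\pm1$. In each round, set $u=(f(x)-\mu)/\rho$, and define $\hat u$ likewise from the forecaster's prediction. Put $A'=A/(2\rho^2)$ and $\beta'=\beta/(2\rho^2)$. Expanding the squares in the regret bound gives, for every $f$,
$$\exp\sum\big(\epsilon u-u^2/2-\beta'\big)\le e^{A'}W,\qquad W:=\exp\sum\big(\epsilon\hat u-\hat u^2/2\big). \tag{7}$$
Here $W$ does not depend on $f$. If each sign is fair given everything before it, and $N$ is a bounded stopping time, then $\mathbb EW\le1$, because $\cosh\hat u\le e^{\hat u^2/2}$.

**Step 2: the acceptance rule.** For $|\zeta|\le\rho/(600U)$, let
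$$K=K(\zeta):=2\lfloor50\zeta^2\rfloor+2,\qquad\text{so that}\qquad100\zeta^2\le K\le100\zeta^2+2 .$$
Split $K$ fair signs into two halves with sums $S'$ and $S''$, and let $S=S'+S''$. By (F1), $\nu:=\mathbb E|S'|\ge\sqrt{K/6}$. With $\operatorname{sgn}0=0$, define
$$p_\zeta:=1+\tfrac12\operatorname{sgn}S'\operatorname{sgn}S''+\frac\zeta\nu\operatorname{sgn}S'.$$
Since $|\zeta|/\nu\le\sqrt6/10$, we have $0\le p_\zeta\le2$. Symmetry and independence give
$$\mathbb Ep_\zeta=1,\qquad\mathbb E[p_\zeta S]=\zeta,\qquad\mathbb E[p_\zeta S^2]=K+\nu^2\ge7K/6 .$$

We claim that
$$\mathbb E[p_\zeta e^{uS}]\ge e^{\zeta u+Ku^2/2}\qquad\text{for }|u|\le3U/\rho. \tag{8}$$
Put $z=\sqrt K|u|$. Then $z\le(10|\zeta|+\sqrt2)\,3U/\rho\le1/10$. From $e^w\ge1+w+w^2/2+w^3/6$ and $\mathbb E|S|^3\le\sqrt3K^{3/2}$, the left side of (8) is at least
$$1+\zeta u+\tfrac7{12}z^2-z^3/\sqrt3\ \ge\ 1+\zeta u+0.525z^2 .$$
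The exponent $w=\zeta u+z^2/2$ satisfies $|w|\le0.15z$. The right side is therefore at most $1+w+w^2\le1+\zeta u+0.5225z^2$, which proves (8).

**Step 3: the coupling.** Let $\zeta_j=\xi_j/\rho$, and let $Q_j$ be its law given $\mathcal G_j$. Draw the atom of $\mathcal G_1$. Then proceed as follows at each stage $j$.

1. Draw a proposal $\zeta\sim Q_j$ and flip $N_j=K(\zeta)$ fair signs, with sum $S_j$.
2. For each sign $\epsilon$, present the state $x_j$ and the label $\mu_j+\rho\epsilon$ to the forecaster.
3. With probability $p_\zeta/2$, accept and set $\zeta_j=\zeta$. Otherwise draw $\zeta_j$ afresh from $Q_j$.
4. Draw the atom of $\mathcal G_{j+1}$ from its original law given $\mathcal G_j$ and $\zeta_j$.

Every proposal is accepted with probability $1/2$. Hence $\zeta_j\sim Q_j$, and $\omega$ has its original law. The joint law factors over the stages. Given $\omega$, the pairs $(S_j,N_j)$ are therefore independent, each with its conditional law given $(\mathcal G_j,\zeta_j)$.

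This conditional law is an equal mixture of two cases. After acceptance, there are $K(\zeta_j)$ signs with density $p_{\zeta_j}$. After rejection, the proposal $\zeta$ has law $Q_j$ and the signs have density $2-p_\zeta$. In the second case $S_j$ has mean $-\int\zeta\,dQ_j=0$, and $N_j$ has mean $\bar K_j:=\int K\,dQ_j\le k_j$.

Fix $f$, and put $u_j=g_j/\rho$ and $b_j=u_j^2/2+\beta'$. Note that $|u_j|\le3U/\rho$. Apply (8) in the first case and Jensen's inequality in the second, and then the arithmetic–geometric mean inequality:
$$\mathbb E\big[e^{u_jS_j-N_jb_j}\,\big|\,\omega\big]\ge\tfrac12e^{\zeta_ju_j-K(\zeta_j)\beta'}+\tfrac12e^{-\bar K_jb_j}\ge\exp\tfrac12\big(\zeta_ju_j-K(\zeta_j)\beta'-\bar K_jb_j\big).$$
Multiplying over $j$ and using (7) yields
$$\sup_f\ \tfrac12\sum_j\big(\zeta_ju_j-K(\zeta_j)\beta'-\bar K_jb_j\big)\le A'+\log\mathbb E[W|\omega].$$
The last term has nonpositive expectation, and $\mathbb EK(\zeta_j)=\mathbb E\bar K_j$. Take expectations, multiply by $4\rho^2$, and use $\bar K_j\le k_j$. ∎

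## Appendix B. Proof of Theorem 1

**Step 1: truncation and duality.** Restrict the predictions to $[-2U,2U]$. Each term of the regret is affine in $y_t$, with slope at most $6U$ in magnitude. Setting the rewards after slot $T$ to zero changes the returns $y_1,\dots,y_T$ by at most $H^2R$ in total. It therefore changes the regret by at most $6H\sigma^2$, and we may work with truncated rewards from now on.

By (F2), it suffices to bound the expected regret by $HA+2\beta T$ against a known, finitely supported law. Let $\mathcal I_t$ be the information available when predicting at slot $t$; for $t>T$ it contains the whole trajectory. Put $v_t=\mathbb E[y_t|\mathcal I_t]$, and predict its projection $\mu_t$ onto $[-2U,2U]$. Write
$$e_t=|v_t-\mu_t|,\qquad g_t=f(s_t)-\mu_t .$$
Note that $y_t=v_t=e_t=0$ for $t>T$. If $e_t>0$, then $|g_t|\ge U$, and $g_t$ and $v_t-\mu_t$ have opposite signs. Hence
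$$\mathrm{Reg}_T(f)=\sum_{t\le T}\big[2(y_t-\mu_t)g_t-g_t^2\big]\le\sum_{t\le T}\big[2(y_t-v_t)g_t-g_t^2\big]-2U\sum_{t\le T}e_t. \tag{9}$$

**Step 2: the variance of the return.** Iterating $y_t^2=r_t^2+2\gamma r_ty_{t+1}+\gamma^2y_{t+1}^2$ gives
$$y_t^2=\sum_{k\ge0}\gamma^{2k}\big(r_{t+k}^2+2\gamma r_{t+k}y_{t+k+1}\big).$$
Also $\mathbb E[r_\tau y_{\tau+1}|\mathcal I_{\tau+1}]=r_\tau v_{\tau+1}\le R(2U+e_{\tau+1})$. Since $R\le U$, it follows that
$$\mathbb E[y_t^2|\mathcal I_t]\le\sigma^2\Big(5+\frac{2\bar e_t}U\Big),\qquad\bar e_t:=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E[e_{t+k+1}|\mathcal I_t]. \tag{10}$$
Moreover, $\mathbb E\sum_{t\ge1}\bar e_t\le\mathbb E\sum_{t\le T}e_t$. Any variance above $5\sigma^2$ can thus be charged to the negative term in (9).

**Step 3: residue classes.** Define
$$\delta=\gamma^h\le1/e,\qquad\Delta_t=\mathbb E[y_t|\mathcal I_{t+h}]-v_t,\qquad\xi_t=\frac{3\Delta_t}{1-\delta}.$$
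Then $y_t-v_t=\Delta_t+\delta(y_{t+h}-v_{t+h})$. Iterating this relation gives
$$\sum_{t\le T}\big[2(y_t-v_t)g_t-g_t^2\big]=\frac13\sum_{k\ge0}(1-\delta)\delta^k\sum_{i=1}^h\ \sum_{t\in P_i}\big[2\xi_{t+kh}g_t-3g_t^2\big], \tag{11}$$
where $P_i=\{1\le t\le T:t\equiv i \bmod h\}$.

For fixed $k$ and $i$, the triples $(s_t,\mu_t,\xi_{t+kh})$, $t\in P_i$, form a test process for the filtration $\mathcal I_{t+kh}$. Take $\rho=125\sigma$. Then
$$|\xi_t|\le5|\Delta_t|\le10HR\le\rho^2/(600U).$$
By (10) and $\mathbb E[\Delta_t^2|\mathcal I_t]\le\mathbb E[y_t^2|\mathcal I_t]$,
$$2+100\,\mathbb E[\xi_t^2|\mathcal I_t]/\rho^2\le3+\bar e_t/(3U).$$
Lemma 1, together with $g_t^2\le9U^2$ and $\beta\le U^2$, now gives
$$\mathbb E\sup_f\sum_{t\in P_i}\big[2\xi_{t+kh}g_t-3g_t^2\big]\le2A+6\beta|P_i|+4U\,\mathbb E\sum_{t\in P_i}\bar e_{t+kh}.$$
Substituting into (11) and (9),
$$\mathbb E\sup_f\mathrm{Reg}_T(f)\le\tfrac23hA+2\beta T+\big(\tfrac43-2\big)U\,\mathbb E\sum_{t\le T}e_t\le HA+2\beta T .$$

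To obtain (4), restart an optimal $n$-round regression forecaster every $n$ rounds. This gives $A=V_n(250\sigma)$ and $\beta=A/n$, and hence $\beta T\le HA$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: the dual of regression.** Let $U_0=\sup_{f,s}|f(s)|$. Define
$$\Phi_n(a):=\sup\ \mathbb E\sup_f\sum_{j\le n}(2\xi_jg_j-g_j^2),$$
where the outer supremum is over test processes with $|\mu_j|\le U_0$ and $|\xi_j|\le a$. This quantity is finite.

It is subadditive in $n$, as one sees by splitting the sum. It is also nondecreasing in $n$, and hence nonnegative: append a round with $\xi=0$ whose center is the value of a near-maximizing $f$. Finally,
$$V_n(Y)\le\Phi_n(2Y). \tag{12}$$
To see this, apply (F2), predict the conditional mean of the label clipped to $[-U_0,U_0]$, and let $\xi_j$ be the label minus its conditional mean. The clipping contributes a nonpositive term, as in (9).

**Step 2: the trajectory.** Use $n'=\lfloor T/L\rfloor\ge1$ blocks of length $L=5h$. The number $a$ will be chosen in Step 3, and depends only on $\gamma$, $R$ and $U$. Write $\Phi=\Phi_{n'}(a)$. Given $\varepsilon>0$, fix an admissible test process and a selection $f^*=f^*(\omega)$ such that
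$$\mathbb E\sum_j(2\xi_jg_j-g_j^2)\ge\Phi-\varepsilon,\qquad g_j=g_j(f^*).$$

The rewards will have the form
$$r_t=u_t-\gamma u_{t+1}+w_t,\qquad\text{so that}\qquad y_t=u_t+\sum_{k\ge0}\gamma^kw_{t+k}.$$
Each block has $m$ *noise slots*, where $w_t=B\epsilon_t$ for a sign $\epsilon_t$. Elsewhere $w_t=0$. Block $j$ also has *query slots*, where $s_t=x_j$ and $u_t=\mu_j$.

*Case as2)(i).* All slots of a block are query slots, and the last $m=2h$ are also noise slots. Take $B=R/3$. After the last block, set $s_t=x_1$ and $u_t=f^*(x_1)$. Since $|u_t|\le R/3$, we have $|r_t|\le R$.

*Case as2)(ii).* In the first $h$ slots, $u_t$ moves linearly from $0$ to $\mu_j$. The next $h$ slots are the query slots. In the following $h$ slots, $u_t$ returns linearly to $0$.

Let $p=\lceil2U/R\rceil$. The last $2h$ slots contain $m=\lfloor2h/(p+1)\rfloor$ consecutive excursions. Each begins at a noise slot with $u_t=0$, jumps to $u_{t+1}=U\epsilon_t$, and returns linearly to $0$ in $p$ steps. Take $B=\gamma U$. In all remaining slots, including those after the last block, $u_t=0$. At every non-query slot, use a state where all functions equal $u_t$.

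The reward is zero at noise slots. Elsewhere
$$|r_t|\le(1-\gamma)|u_t|+|u_t-u_{t+1}|\le R/2+R/2.$$
Since $p+1\le4U/R\le2H$, we also have $m\ge HR/(4U)$.

In both cases $B\sqrt m\ge\sigma/4$. In both cases, $f^*(s_t)-u_t$ equals $g_j$ at the query slots of block $j$, and vanishes at non-query slots.

**Step 3: the signs.** Given $\omega$, draw the signs of different blocks independently. Give those of block $j$ the density $1+(\xi_j/a)\operatorname{sgn}(\sum\epsilon)$ with respect to the uniform law.

The law of the earlier signs depends on $\omega$ only through $\mathcal G_j$, and $\mathbb E[\xi_j|\mathcal G_j]=0$. Hence the signs of block $j$ are uniform given $\mathcal G_j$ and the earlier blocks.

At a slot $t$ of block $j$, reveal $\mathcal G_j$ and all signs before $t$. After the last block, reveal everything. This increasing information determines the forecaster's observations and $u_t$, and the conditional mean of $y_t$ is $u_t$. Every forecaster therefore has $\mathbb E(\hat v_t-y_t)^2\ge\mathbb E(u_t-y_t)^2$, and so
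$$\mathcal R(T)\ge\mathbb E\sum_{t\le T}\big[2(y_t-u_t)(f^*(s_t)-u_t)-(f^*(s_t)-u_t)^2\big].$$

Given $\omega$, each sign of block $j$ has mean $\xi_j\nu_m/(am)$, where $\nu_m\ge\sqrt{m/3}$ is the mean absolute sum of $m$ fair signs. Let $\mathcal Q,\mathcal N\subseteq\{0,\dots,L-1\}$ be the query and noise positions. Conditioning on $\omega$, with $\xi_j=0$ for $j>n'$, gives
$$\mathcal R(T)\ge\mathbb E\sum_j\Big[2\sum_{k\ge0}\alpha_k\xi_{j+k}g_j-5h\,g_j^2\Big],\qquad\alpha_k:=\frac{B\nu_m}{am}\sum_{\tau\in\mathcal N}\ \sum_{t\in\mathcal Q,\ t\le\tau+kL}\gamma^{\tau+kL-t}. \tag{13}$$

For a fixed $\tau\in\mathcal N$, compare the total contribution of $k\ge1$ with that of $k=0$. The ratio is $\gamma^{\tau+1}/(1-\gamma^{\tau+1})$ in case (i), and $\gamma^L/(1-\gamma^L)$ in case (ii). Since $\tau\ge3h$, it follows that $\sum_{k\ge1}\alpha_k\le\alpha_0/2$.

At least $h$ query slots precede every noise slot, so $\alpha_0\ge B\nu_mh\gamma^L/a$. Also $\gamma^L\ge4^{-7.5}$, because $\gamma^H\ge1/4$. Choose $a$ so that $\alpha_0=10h$. Then $a\ge2c\sigma$ for a universal $c>0$.

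**Step 4: removing the cross terms.** For each $k\ge1$, the triples $(x_j,\mu_j,-\xi_{j+k})$ form an admissible test process for the shifted filtration $\mathcal G_{\min(j+k,\,n'+1)}$. Since $\sum_{k\ge1}\alpha_k\le5h$, inequality (13) gives
$$\begin{aligned}\mathcal R(T)&\ge10h\,\mathbb E\sum_j(2\xi_jg_j-g_j^2)-\sum_{k\ge1}\alpha_k\,\mathbb E\sum_j(-2\xi_{j+k}g_j-g_j^2)\\&\ge10h(\Phi-\varepsilon)-5h\Phi .\end{aligned}$$
Let $\varepsilon\to0$. Finally $n\le15n'$, so monotonicity, subadditivity and (12) yield
$$\mathcal R(T)\ge\tfrac H3\Phi_n(a)\ge\tfrac H3V_n(c\sigma).\qquad∎$$

## Appendix D. Proof of Corollary 1

We first show that
$$V_n(2Y)\le256\,V_n(Y)\qquad\text{for }Y\ge128U. \tag{14}$$
Take a test process admissible for $\Phi_n(4Y)$. Given $\omega$, draw independent signs $\epsilon_j$ with means $\zeta_j=\xi_j/(128Y)$. Each sign is fair given $\mathcal G_j$ and the earlier signs. Thus (7) applies over $n$ rounds, with $\rho=Y/2$, $A=V_n(Y)$ and $\beta=0$.

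Here $u_j=2g_j/Y$, and $|u_j|,|\zeta_j|\le1/32$. The function $\psi_j(u)=\log\mathbb E[e^{u\epsilon_j}|\omega]$ satisfies $\psi_j'(0)=\zeta_j$ and $\psi_j''=1-(\psi_j')^2\in[0,1]$. Hence $|\psi_j'|\le1/16$ on $[-1/32,1/32]$, and
$$\psi_j(u_j)-\frac{u_j^2}2\ge\zeta_ju_j-\frac{u_j^2}{512}=\frac{2\xi_jg_j-g_j^2}{128Y^2}.$$
Condition (7) on $\omega$, and take logarithms, the supremum over $f$, and expectations. Since $A'=2V_n(Y)/Y^2$, this gives $\Phi_n(4Y)\le256V_n(Y)$. Now (14) follows from (12).

Choose $C_0\ge9$ so large that $c\sigma\ge128U$ whenever $HR\ge C_0U$. The hypothesis gives $n\ge\sigma^2/U^2\ge9$, and so $T\ge8H$. By (14), the quantities $V_n(c\sigma)$, $V_n(\sigma)$ and $V_n(250\sigma)$ agree up to universal factors. Theorems 1 and 2 then give (5).

For the last assertion, suppose that two functions take the values $\mu\pm w$ at some state, with $0<w\le U$. Present that state $k=\lceil\sigma^2/w^2\rceil$ times, with independent fair labels $\mu\pm249\sigma$. By (F1),
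$$V_k(250\sigma)\ge498\,\sigma w\sqrt{k/3}-kw^2\ge\sigma^2 .$$
The same lower bound holds for every $n\ge k$. ∎

## Appendix E. Proof of Theorem 3

Let $J_t$ be as in (F4), and put $a_t=\|\phi_t\|_{J_t^{-1}}$ and $q_t=\|z_{t-1}\|_{J_t^{-1}}$. The objective in (2) has Hessian $2J_t$. Adding the first-order optimality conditions for $\theta_t$ and $\theta_{t-1}$ gives
$$2\|\theta_t-\theta_{t-1}\|_{J_t}^2\le-\nabla\ell_t(\theta_{t-1})^\top(\theta_t-\theta_{t-1}).$$
Hence $\|\theta_t-\theta_{t-1}\|_{J_t}\le Ua_t+Rq_t$, and
$$|d_t|\le q_t(Ua_t+Rq_t). \tag{15}$$
Since $a_t\le\lambda^{-1/2}$, $q_t\le H\lambda^{-1/2}$ and $U\le HR$, we get $|d_t|\le2H^2R/\lambda\le U$. Thus $|\hat v_t|\le2U$.

Next, $q_1=0$ and $q_{t+1}\le\gamma q_t+a_t$. With norms taken over $t\le T$, this gives $\|q\|_2\le H\|a\|_2$. By (15) and (F4),
$$\sum_{t\le T}|d_t|\le(UH+RH^2)\,\Gamma_T(\lambda)\le2H^2R\,\Gamma_T(\lambda).$$

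By induction, the trace of $\hat v_t$ is $Z_t=z_t^\top\theta_t$. Consequently,
$$\hat v_t^2-2r_{t-1}Z_{t-1}-\ell_t(\theta_t)=2\gamma d_t\phi_t^\top\theta_t+\gamma^2d_t^2+2r_{t-1}d_t\le5U|d_t|.$$
Fact (F3), with $\ell_0(\theta)=\lambda\|\theta\|^2$, gives $\sum_{t=1}^T[\ell_t(\theta_t)-\ell_t(\theta)]\le\lambda\|\theta\|^2$.

Apply (1) to the forecaster and to $f$. The terminal terms differ by at most $2HR\cdot2HU$. Therefore
$$\mathrm{Reg}_T(f)\le\lambda\|\theta\|^2+10H^2RU\,\Gamma_T(\lambda)+4H^2RU.\qquad∎$$

## Appendix F. Proof of Proposition 1

Use $N=\lfloor(HR/(16U))^2\rfloor\ge1$ blocks. Block $j$ has $h$ slots at state $1$ with reward $0$, followed by $h$ slots at state $0$ with reward $R\epsilon_j$. The signs $\epsilon_j$ are independent and fair. Afterwards, the state and the reward remain $0$. Note that $2Nh\le T$.

In block $j$, the return is a linear combination of the signs $\epsilon_i$ with $i\ge j$. Under (a) or (b), each prediction in that block is independent of these signs. Hence $\mathbb E(\hat v_t-y_t)^2\ge\mathbb Ey_t^2$ at every slot.

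The better comparator has loss $\sum_ty_t^2-2U|\Sigma|+NhU^2$, where $\Sigma=\sum_{t:s_t=1}y_t$. The coefficient of each $\epsilon_j$ in $\Sigma$ is at least
$$R\gamma H^2(1-\gamma^h)^2\ge H^2R/6 .$$
Use (F1) and the bounds $HR/(16\sqrt2U)\le\sqrt N\le HR/(16U)$. The expected regret is at least
$$\sqrt N\,H^2RU\Big(\frac1{3\sqrt3}-\frac3{32}\Big)\ge\frac{H^3R^2}{250}.$$
The upper bound on $\mathcal R(T)$ is Theorem 4 with $M=2$. ∎

## Appendix G. Proof of Theorem 4

Let $\langle\cdot\rangle_t$ denote the average over $m$ with weights $w_t$. Let $a_t$ and $q_t$ be the standard deviations of $f_t^m$ and $Z_{t-1}^m$ under $w_t$. We have $|Z_t^m|\le2HU$, and the values $\ell_t^m$ lie in an interval of length $4U^2+8HRU\le12HRU$.

For $s\in[0,1]$, consider the probability weights proportional to $w_{t-1}^me^{-s\eta\ell_t^m}$. The ratio of any two of these weight vectors is at most $e^\varepsilon$ in each coordinate, where $\varepsilon=0.12/H$. Their variances therefore differ by at most the same factor. Differentiating in $s$ gives
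$$d_t=-\eta\int_0^1\operatorname{Cov}_s(\ell_t,Z_{t-1})\,ds .$$
Squaring is $4U$-Lipschitz on $[-2U,2U]$, so
$$|d_t|\le\eta e^\varepsilon q_t(4Ua_t+2Rq_t),\qquad|d_t|\le\eta\cdot6HRU\cdot2HU\le U .$$

Also $q_1=0$ and $q_{t+1}\le e^{\varepsilon/2}(\gamma q_t+a_t)$. Since $e^{-\varepsilon/2}-\gamma\ge0.94/H$, this gives $\|q\|_2\le1.1H\|a\|_2$. With $e^\varepsilon\le1.1$ and $U\le HR$,
$$\sum_{t\le T}|d_t|\le1.1\,\eta\,(4.4UH+2.42RH^2)\|a\|_2^2\le\frac{\|a\|_2^2}{13U}. \tag{16}$$

By induction, the trace of $\hat v_t$ is $\hat Z_t=\langle Z_t\rangle_t$. Hence
$$\hat v_t^2-2r_{t-1}\hat Z_{t-1}-\langle\ell_t\rangle_t=-a_t^2+2\gamma d_t\langle f_t\rangle_t+\gamma^2d_t^2+2r_{t-1}d_t\le-a_t^2+7U|d_t|.$$
By (16), these differences have a nonpositive sum.

The weights $w_t$ minimize $\eta^{-1}\mathrm{KL}(w\|w_0)+\sum_{\tau\le t}\sum_mw^m\ell_\tau^m$ over the simplex. Thus (F3) gives, for every $m$,
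$$\sum_{t\le T}\langle\ell_t\rangle_t\le\sum_{t\le T}\ell_t^m+\eta^{-1}\log M .$$
Apply (1) to the ensemble and to expert $m$. The terminal terms differ by at most $2HR\cdot4HU$, which proves the first claim. Adding the bound of Theorem 3 proves the second. ∎
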